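# A SHORT PROOF OF THE NETWORK-FLOW THEOREMS FOR LOWER-TRUNCATED TRANSVERSAL POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract** Imai characterized the independent vectors of a lower-truncated transversal polymatroid by flows on a finite bipartite graph. He also expressed its saturation, dependence and capacity functions, under a uniform upper bound on the coordinates, by such flows. We prove these theorems for real data from first principles, using one counting identity and one exchange of flow at a single vertex. The proof needs no maximum-flow minimum-cut theorem, submodularity or induction on the graph, and no flow is ever augmented along a path. The same argument gives Imai's alternative theorems for $d\le p$.

## Introduction

A lower-truncated transversal polymatroid is described by inequalities $x(X)\le p|\Gamma(X)|-d$, where $X$ runs over the nonempty sets of left vertices of a bipartite graph and $\Gamma(X)$ is the set of neighbours of $X$. Forests of a graph and generically independent bar frameworks in the plane are familiar instances. Building on work of Sugihara, Imai [8] showed that these inequalities can be handled by adding a supply $d$ at one left vertex and solving a flow problem. His central result, Theorem 2.3 of [8], computes the four fundamental functions of the polymatroid in this way. It rests on two independence tests, Theorems 2.1 and 2.2 of [8]. We prove all three, together with their variants for $d\le p$, Theorems 2.4 and 2.5 of [8].

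The proof in [8] first derives Gale's supply-demand theorem [6] from the maximum-flow minimum-cut theorem. It then treats saturation and dependence separately, each by an augmentation in one direction and a cut in the other. The two capacity formulas are left to analogous arguments. Later treatments, for integer parameters and 0–1 vectors, use orientations and pebble games: see Berg and Jordán [2], Lee and Streinu [10], Streinu and Theran [12], and Deák and Madarasi [3]. These rely on reversing paths or on an orientation theorem.

Our proof uses a single notion throughout. A set of left vertices is *closed* when it uses up the whole capacity of its neighbours. The required flow exists because, in a suitably chosen maximum flow, the vertices with unused supply already form a closed set. The assertions about paths hold because the left vertices reachable from $u$ form the smallest closed set containing $u$, if there is one. Finally, we regard unused capacity as belonging to the sink. The sink then behaves like one more left vertex, so saturation and exchange are handled together.

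Several ingredients have earlier sources.

- The extra supply $d$ is taken from [8].
- The correspondence between minimum cuts and closed sets is due to Picard and Queyranne [11]. For orientations, our counting identity is an invariant of the pebble game [10, Lemma 10].
- Adding an element to absorb slack is a standard device for polymatroids (see [5]).
- The closest relative of our exchange argument is Hajek's load balancing [7] (see also [1]), where minimizing a convex cost gives a local optimality condition. We use a tie-break among maximum flows in place of the convex cost. This variant may well be folklore. A different proof of the bipartite supply-demand theorem from first principles, by induction, is given by Koperberg [9].

What is offered here is the resulting short and complete proof of Imai's theorems.

## 1. Preliminaries

### 1.1. Fundamental functions

Let $U$ be a finite set. For $x\in\mathbb R^U$ and $X\subseteq U$, we write $x(X)=\sum_{u\in X}x(u)$. The characteristic vector of $X$ is $\chi_X$, and $\chi_u=\chi_{\{u\}}$.

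Let $Q\subseteq\mathbb R_+^U$ be the independence polyhedron of a polymatroid. For $x\in Q$ and distinct $u,v\in U$, the fundamental functions of Fujishige [4] are

$$c^+(x,u)=\max\{\delta\ge0\mid x+\delta\chi_u\in Q\},$$

$$c^+(x,u,v)=\max\{\delta\ge0\mid x+\delta\chi_u-\delta\chi_v\in Q\},$$

$$\operatorname{sat}(x)=\{u\mid c^+(x,u)=0\},$$

$$\operatorname{dep}(x,u)=\{u\}\cup\{v\ne u\mid c^+(x,u,v)>0\}\qquad(u\in\operatorname{sat}(x)).$$

For $u\notin\operatorname{sat}(x)$, one sets $\operatorname{dep}(x,u)=\emptyset$. We need nothing from polymatroid theory beyond these definitions.

### 1.2. Flows and closed sets

Let $B=(U,W;A)$, with $A\subseteq U\times W$, be a finite bipartite graph having no isolated vertex. For $X\subseteq U$, let $\Gamma(X)\subseteq W$ be the set of neighbours of $X$. Given $c\in\mathbb R_+^W$, the network $N(c)$ consists of the arcs of $A$, with infinite capacity, and an arc of capacity $c(w)$ from each $w\in W$ to a sink $t$.

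A flow is determined by its values on $A$. Thus a *flow* in $N(c)$ is a vector $f\in\mathbb R_+^A$, extended by zero to $U\times W$, such that the unused capacities

$$f(t,w):=c(w)-\sum_{u\in U}f(u,w)\qquad(w\in W)$$

are nonnegative. Put $\bar U=U\cup\{t\}$. In this notation, each $w$ divides exactly $c(w)$ among the elements of $\bar U$. The *supply vector* $\partial f\in\mathbb R_+^U$ is given by $\partial f(u)=\sum_w f(u,w)$.

An *augmenting path* for $f$ is a path, possibly of length zero, made of the following *steps*:

- from $u\in U$ to $w\in W$, when $(u,w)\in A$;
- from $w\in W$ to $z\in\bar U$, when $f(z,w)>0$.

We call $X\subseteq U$ *closed* for $f$ if no step leaves $X\cup\Gamma(X)$. Equivalently, $f(z,w)=0$ for all $w\in\Gamma(X)$ and $z\in\bar U-X$.

**Lemma 1.1.** For a flow $f$ in $N(c)$ and $X\subseteq U$, we have $\partial f(X)\le c(\Gamma(X))$, with equality iff $X$ is closed.

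**Proof:** All flow leaving $X$ enters $\Gamma(X)$, so

$$c(\Gamma(X))-\partial f(X)=\sum_{w\in\Gamma(X)}\ \sum_{z\in\bar U-X}f(z,w).\qquad\square$$

The next lemma is the bipartite supply-demand theorem [6].

**Lemma 1.2.** A vector $y\in\mathbb R_+^U$ is the supply vector of a flow in $N(c)$ iff $y(X)\le c(\Gamma(X))$ for all $X\subseteq U$.

**Proof:** Necessity follows from Lemma 1.1. For sufficiency, note that the flows with $\partial f\le y$ form a nonempty compact set. Among those maximizing $\partial f(U)$, choose one for which
$$X=\{u\in U\mid\partial f(u)<y(u)\}$$
has the most elements.

Suppose that $X$ is not closed. Then $f(z,w)>0$ for some $z\in\bar U-X$ and some neighbour $w$ of a vertex $u\in X$. Move a positive amount, smaller than both $f(z,w)$ and $y(u)-\partial f(u)$, from $f(z,w)$ to $f(u,w)$. The result is a flow whose supply vector is still at most $y$. If $z=t$, then $\partial f(U)$ has increased. Otherwise $\partial f(U)$ is unchanged and $X$ has become $X\cup\{z\}$. Both cases contradict the choice of $f$.

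Hence $X$ is closed, and $\partial f(X)=c(\Gamma(X))\ge y(X)$. By the definition of $X$, this forces $X=\emptyset$. $\square$

## 2. Lower-Truncated Transversal Polymatroids

### 2.1. Definitions

Fix real numbers $p>0$ and $d,\alpha\ge0$. As in [8], assume that each vertex of $U$ has degree at least $d/p$. Define the *slack* of a nonempty set $X\subseteq U$ at $x\in\mathbb R^U$ by

$$\sigma_x(X)=p|\Gamma(X)|-d-x(X),$$

and put

$$P=\{x\in\mathbb R_+^U\mid\sigma_x(X)\ge0\ \ (\emptyset\ne X\subseteq U)\},\qquad P_\alpha=\{x\in P\mid x\le\alpha\chi_U\}.$$

These are the independence polyhedra of the polymatroids denoted by $P(p,d)$ and $P(p,d;\alpha)$ in [8]. The fundamental functions below are those of $P_\alpha$. For large $\alpha$ we have $P_\alpha=P$.

Let $c=p\chi_W$ and $N=N(c)$. For $y\in\mathbb R^U$, $u\in U$ and nonempty $X\subseteq U$, the definitions give

$$c(\Gamma(X))-(y+d\chi_u)(X)\ \ge\ \sigma_y(X),\quad\text{with equality if }u\in X.\tag{2.1}$$

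### 2.2. Theorems

The first theorem contains Theorems 2.1 and 2.2 of [8]. The latter is the case of (ii) in which $y$ arises from $x$ by raising the coordinate $u$ and lowering one coordinate.

**Theorem 2.1.** Let $y\in\mathbb R_+^U$.

(i) We have $y\in P$ iff $y+d\chi_u$ is a supply vector in $N$ for every $u\in U$.

(ii) Suppose that $x\in P$, $u\in U$, and $y(v)\le x(v)$ for all $v\ne u$. Then $y\in P$ iff $y+d\chi_u$ is a supply vector in $N$.

**Proof:** By (2.1) and Lemma 1.2, for each $u$,

$$y\in P\ \Longrightarrow\ y+d\chi_u\text{ is a supply vector}\ \Longrightarrow\ \sigma_y(X)\ge0\text{ for all }X\ni u.\tag{2.2}$$

Every nonempty set contains some $u$, which gives (i). In (ii), the nonempty sets avoiding $u$ already satisfy $\sigma_y(X)\ge\sigma_x(X)\ge0$. $\square$

We now come to the main theorem, Theorem 2.3 of [8].

**Theorem 2.2.** Let $x\in P_\alpha$ and $u\in U$. Let $f$ be any flow in $N$ with $\partial f=x+d\chi_u$, and let $R$ be the set of vertices reachable from $u$ by augmenting paths for $f$. For $z\in\bar U-\{u\}$, put

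$$M(z)=\max\{\partial g(u)\mid g\text{ is a flow in }N,\ \ \partial g(v)=x(v)\ \ (v\in U-\{u,z\})\}.$$

Then the following hold.

(i) $u\in\operatorname{sat}(x)$ iff $x(u)=\alpha$ or $t\notin R$.

(ii) For $u\in\operatorname{sat}(x)$, the set $\operatorname{dep}(x,u)$ is $\{u\}$ if $x(u)=\alpha$, and is $R\cap U$ if $x(u)<\alpha$.

(iii) $c^+(x,u)=\min\{\alpha-x(u),\ M(t)-x(u)-d\}$.

(iv) $c^+(x,u,v)=\min\{\alpha-x(u),\ M(v)-x(u)-d\}$ for $u\in\operatorname{sat}(x)$ and $v\in\operatorname{dep}(x,u)-\{u\}$.

**Proof:** For $z\in\bar U-\{u\}$, let
$$m(z)=\min\{\sigma_x(X)\mid u\in X\subseteq U,\ z\notin X\}\ \ge0.$$
The inequalities defining $P_\alpha$ give

$$c^+(x,u)=\min\{\alpha-x(u),\,m(t)\},\qquad c^+(x,u,v)=\min\{\alpha-x(u),\,m(v),\,x(v)\}.\tag{2.3}$$

Deleting $v$ from a set containing $u$ raises its slack by at most $x(v)$, so $m(v)\le m(t)+x(v)$. If $u\in\operatorname{sat}(x)$, then $x(u)=\alpha$ or $m(t)=0$, and in either case the term $x(v)$ can be dropped from (2.3). It therefore suffices to prove the following two statements.

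(a) $m(t)=0$ iff $t\notin R$. In that case, for $v\in U-\{u\}$, we have $m(v)>0$ iff $v\in R$.

(b) $M(z)=x(u)+d+m(z)$ for all $z\in\bar U-\{u\}$.

For (a), (2.1) and Lemma 1.1 show that a set $X\ni u$ has slack zero iff it is closed for $f$. Every such set satisfies $R\subseteq X\cup\Gamma(X)$, so that $t\notin R$ and $R\cap U\subseteq X$. Conversely, if $t\notin R$, then $R\cap U$ is itself closed, because its neighbours lie in $R$ and no step leaves $R$. Thus a set of slack zero containing $u$ exists iff $t\notin R$, and then $R\cap U$ is the smallest one. This is (a).

For (b), let $X$ attain $m(z)$, and let $g$ be a flow allowed in the definition of $M(z)$. Since $\partial g$ and $x$ agree on $X-\{u\}$, Lemma 1.1 and (2.1) give

$$\partial g(u)-x(u)-d=\partial g(X)-(x+d\chi_u)(X)\le\sigma_x(X)=m(z).$$

To attain this bound, obtain $y$ from $x$ by adding $m(z)$ at $u$ and, if $z\in U$, setting the coordinate $z$ to zero. For $X\ni u$ we have $\sigma_y(X)\ge\sigma_x(X-\{z\})-m(z)\ge0$. For the other nonempty sets, $\sigma_y(X)\ge\sigma_x(X)\ge0$. So $y\in P$, and by (2.2) some flow $g$ has $\partial g=y+d\chi_u$. This flow attains the bound. $\square$

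As an illustration, take $p=d=\alpha=1$, and let $u_1,u_2,u_3$ be the edges $w_1w_2$, $w_2w_3$, $w_3w_1$ of a triangle, each adjacent in $B$ to its two ends. Let $x=(\frac12,\frac34,\frac34)$ and $u=u_1$. A flow with supply vector $x+\chi_{u_1}$ is

$$f(u_1,w_1)=f(u_1,w_2)=\tfrac34,\quad f(u_2,w_2)=f(u_3,w_1)=\tfrac14,\quad f(u_2,w_3)=f(u_3,w_3)=\tfrac12.$$

Here $R=U\cup W$, so $u_1\in\operatorname{sat}(x)$ and $\operatorname{dep}(x,u_1)=U$. When the supply of $u_2$ is left free, $u_1$ can fill $w_1$ and $w_2$ while $u_3$ uses $w_3$. Hence $M(u_2)=2$ and $c^+(x,u_1,u_2)=\frac12$.

### 2.3. Charging $d$ to the right vertices

Instead of adding supply at $u$, one may remove capacity from its neighbours. This is done at one neighbour in [8], and it corresponds to gathering pebbles at the ends of an edge in [10]. The proof above covers these variants as well.

A *split at $u$* is a pair $(a,b)$, where $a\ge0$ and $b\in\mathbb R_+^W$, such that $b\le p\chi_W$, $b$ vanishes outside $\Gamma(\{u\})$, and $a+b(W)=d$.

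**Theorem 2.3.** Choose a split $(a,b)$ at each $u\in U$, and keep $P$ and $P_\alpha$ unchanged. Theorems 2.1 and 2.2 remain true if, in the assertions about $u$, we replace $N$ by $N(p\chi_W-b)$ and $d$ by $a$.

**Proof:** For $c=p\chi_W-b$ and nonempty $X\subseteq U$,

$$c(\Gamma(X))-(y+a\chi_u)(X)=\sigma_y(X)+\bigl(d-b(\Gamma(X))-a\chi_u(X)\bigr).$$

The last bracket is nonnegative, and is zero if $u\in X$. So (2.1) holds for this $c$, with $a\chi_u$ in place of $d\chi_u$ and the same slack $\sigma$. Lemmas 1.1 and 1.2 hold for every $c$, and (2.1) is the only link between the network and the slack used in §2.2. Both proofs therefore apply as written. $\square$

Suppose that $d\le p$. Then $(0,d\chi_w)$ is a split at $u$ whenever $(u,w)\in A$. With this split, Theorem 2.2 becomes Theorem 2.5 of [8]. Since every vertex of $B$ has a neighbour, Theorem 2.1(i) shows that $y\in\mathbb R_+^U$ lies in $P$ iff it is a supply vector in $N(p\chi_W-d\chi_w)$ for every $w\in W$. This is Theorem 2.4 of [8].

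## Concluding Remarks

We have proved Theorems 2.1–2.5 of [8] for all real parameters and vectors allowed there, and for an arbitrary choice of the flow $f$. The only outside fact used is that a linear function attains its maximum on a nonempty compact set. A flow is modified only once in the whole argument, at the vertex $w$ in Lemma 1.2.

For the supply-demand theorem alone, the balancing argument of [7] is of comparable length. The saving is in the proof as a whole, where one identity serves for the existence of the flow, the description of the tight sets, and the bounds on both capacities.

The proof concerns the characterizations and formulas. It does not address integral flows or the running times in Theorems 2.6 and 2.7 and Sections 3 and 4 of [8], which are obtained there by combining these formulas with maximum-flow algorithms.
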